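# The complexity of long-horizon optimal input design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of budget-constrained A-optimal input design for a known linear system with $d$ state and input coordinates and horizon $H$. The Frank–Wolfe method of Bencherki, Lee, Matni and Rantzer traverses the whole horizon in every inner step. We determine how far this cost can be reduced. Suppose that the data entries have $O(\tau)$ bits, and that $d$, $H$, the conditioning and the inverse slack of the budget are at most $2^{O(\tau)}$. With no stability assumption, we compute the optimal value and covariance to accuracy $2^{-\tau}$ in $\min\{2^{O(\sqrt{\tau\log d})},\tau^{O(d)}\}$ bit operations. Under the exponential time hypothesis (ETH), the first bound is optimal up to the constant in the exponent when $\tau=\gamma\log d$ for a large constant $\gamma$: the complexity is $d^{\Theta(\sqrt\gamma)}$. Under nonuniform ETH, exact semidefinite descriptions of the achievable covariances of $x_{t+1}=u_t+w_t$ need size $H^{\Omega(1)}$ along a sequence of horizons with dimension $O(\log H)$.

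## I. Introduction

An informative experiment on a linear system can be found by minimizing a convex function of the expected state–input covariance [2]. Building on work for Markov chains [3], Bencherki, Lee, Matni and Rantzer [1] solve this problem by Frank–Wolfe iterations. Their inner step evaluates a linear quadratic (LQ) problem with an indefinite weight, at a cost of $O(Hd^3)$ operations. They motivate the method by the absence of a tractable description of the feasible set, and by its scaling to long horizons. However, a time-invariant instance consists of only $O(d^2)$ numbers. It is therefore not evident that the factor $H$ is needed, either in an algorithm or in a description of the feasible set.

Doubling [4] produces any single Riccati iterate in $O(\log H)$ matrix operations. The difficulty is that a disturbance enters at every step, so the expected cost is a sum over all $H$ iterates. Parallel scans [5] still perform linear work. A steady-state approximation is not sufficient either, because the iterates need not settle within the horizon. On the side of lower bounds, finite Markov decision processes with a binary horizon are EXPTIME-complete [6], and LQ value problems are BQP-hard when the *state dimension* is encoded succinctly [7], [8]. These results do not determine the cost of the present problem, whose matrices are given explicitly.

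**Contributions.** Let $\tau$ bound the logarithms of the dimension, horizon, conditioning and inverse accuracy, as in Assumption 1 below.

*(i)* We compute the optimal value and covariance in time $\min\{2^{O(\sqrt{\tau\log d})},\tau^{O(d)}\}$. For $\tau=O(\log H)$, this is $H^{o(1)}$ whenever $d=H^{o(1)}$, and it is polylogarithmic in $H$ for fixed $d$.

*(ii)* We prove a matching lower bound under ETH. For $\tau=\gamma\log d$ with $\gamma$ a large constant, one pass over the horizon can cost $d^\gamma$, our algorithm costs $d^{O(\sqrt\gamma)}$, and even a factor-two approximation of the value costs $d^{\Omega(\sqrt\gamma)}$.

*(iii)* Under nonuniform ETH, we show that the semidefinite description of size $Hd$ in the appendix of [1] cannot in general be replaced by one of size $\operatorname{poly}(d)H^{o(1)}$.

## II. Problem formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad 0\le t<H,$$
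with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and i.i.d. centered disturbances of covariance $\Sigma_w$. Write $z_t=(x_t,u_t)$, $d=n+m$ and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. A causal randomized policy $\pi$ has covariance $\Sigma^\pi=\mathbb E^\pi\sum_{t<H}z_tz_t^\top$. Let $\mathcal C$ be the set of all such matrices. The design problem of [1] is
$$f^\star=\min_{\Sigma\in\mathcal D}f(\Sigma),\qquad f(\Sigma)=\operatorname{Tr}\big(W^{(1)}(\Sigma_0+\Sigma)^{-1}\big),\qquad \mathcal D=\{\Sigma\in\mathcal C:\langle W^{(2)},\Sigma\rangle\le\beta\}.\tag{1}$$
We denote its minimizer by $\Sigma^\star$ and the minimum energy by $b_0=\min_{\Sigma\in\mathcal C}\langle W^{(2)},\Sigma\rangle$.

We use two facts from [1]. The set $\mathcal C$ is closed and convex. The function $f$ is strongly convex on $\mathcal D$, with modulus $2\lambda_{\min}(W^{(1)})/(\lambda_{\max}(\Sigma_0)+\beta/\lambda_{\min}(W^{(2)}))^3$.

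### A. Measuring complexity

Time means bit operations of a deterministic algorithm. Logarithms are binary, except in $\log\det$.

**Assumption 1 (Scale $\tau$).** An integer $\tau\ge\max\{2,\log d\}$ is given such that:

*(i)* $H\le2^\tau$, and $\beta$ and all matrix entries are integer multiples of $2^{-\tau}$ of magnitude at most $2^\tau$;

*(ii)* $\Sigma_w,\Sigma_0,W^{(1)},W^{(2)}\succeq2^{-\tau}I$ and $\beta-b_0\ge2^{-\tau}$.

Part *(ii)* is a quantitative form of the standing assumption of [1]. The constants in expressions $2^{\pm O(\tau)}$ are independent of the instance, but may depend on constants chosen earlier.

The lower bounds use ETH, which asserts that for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. *Nonuniform ETH* asserts the same for circuit size. The sparsification lemma [9] reduces 3-SAT, for any $\epsilon>0$, to $2^{\epsilon\nu}$ formulas with $O_\epsilon(\nu)$ clauses. Together with the textbook reduction to Subset Sum [10], it gives the following standard consequence of ETH.

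> **(SS)** For some $c_0>0$, Subset Sum with $\nu$ nonnegative integer items, whose total and target are at most $4^\nu$, cannot be decided in time $O(2^{c_0\nu})$.

Nonuniform ETH gives (SS) for circuit size.

### B. LQ notation and a normal form

Fix a symmetric stage weight $Q$. For a noise-free trajectory starting at $x$, with inputs $u=(u_0,\dots,u_{L-1})$ and terminal weight $P$, put
$$J_L(x,u;P)=\sum_{t<L}z_t^\top Qz_t+x_L^\top Px_L .$$
Let $T_L(P)$ be the matrix of the quadratic form $J_L(0,\cdot\,;P)$. We write $\mathbf T(Q)$ for $T_H(0)$, regarded as a linear function of $Q$. Eliminating the last input has pivot $S(P)=Q^{uu}+B^\top PB$, and replaces $P$ by
$$\mathcal R(P)=Q^{xx}+A^\top PA-(Q^{ux}+B^\top PA)^\top S(P)^{-1}(Q^{ux}+B^\top PA).$$
We index the iterates $P_L=\mathcal R^L(0)$ by the time to go. If $\mathbf T(Q)\succ0$, dynamic programming gives
$$v(Q):=\min_{\Sigma\in\mathcal C}\langle Q,\Sigma\rangle=\sum_{L=0}^{H-1}\operatorname{Tr}(P_L\Sigma_w).\tag{2}$$

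An instance is in *normal form* if $A=0$ and $B=[\,0\ \ I_n\,]$.

**Lemma 1 (Normal form).** *Let Assumption 1 hold and let $\varepsilon=2^{-O(\tau)}$. In polynomial time one can construct an instance in normal form, of dimension at most $2d$ and scale $O(\tau)$, and a linear map $\Lambda$ of norm $2^{O(\tau)}$, with the following property. Each feasible $\varepsilon$-optimal policy $\pi'$ of the new instance yields a feasible policy $\pi$ of the original one with*
$$f(\Sigma^\pi)\le f^\star+4\varepsilon,\qquad\|\Sigma^\pi-\Lambda(\Sigma^{\pi'})\|_F\le\varepsilon.$$

*Proof.* See Appendix A. ∎

## III. Design without a pass over the horizon

**Theorem 1 (Upper bound).** *Under Assumption 1, $f^\star$ and $\Sigma^\star$ can be computed to accuracy $2^{-\tau}$ in time*
$$\min\big\{2^{O(\sqrt{\tau\log d})},\ \tau^{O(d)}\big\}.\tag{3}$$

*Proof.* See Appendix D, which reduces (1) to polynomially many applications of Lemma 5 below. ∎

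The main task is to evaluate the sum (2). We cut the horizon into a small number of blocks, on each of which the problem is a small perturbation of one with a constant feedback gain. Each term of the resulting perturbation series can be summed over the block by repeated squaring.

For the rest of this section the instance is in normal form. Fix powers of two $q\ge1\ge\eta$ with $q,1/\eta=2^{O(\tau)}$. Call $Q$ *regular* if $\|Q\|\le q$ and $\mathbf T(Q)\succeq\eta I$. A regular weight may be indefinite. Weights passed to subroutines have $\operatorname{poly}(d,\tau)$ bits.

For regular $Q$, define a comparison sequence $\bar P_L=\mathcal R^L(qI)$. If $P\succeq0$ and $a+L\le H$, then $T_a(\mathcal R^L(P))$ is a Schur complement of a trailing principal submatrix of $T_H(P)\succeq\eta I$. Hence
$$T_a(P_L)\succeq\eta I,\qquad T_a(\bar P_L)\succeq\eta I\qquad(a\ge1,\ a+L\le H).\tag{4}$$
Since $A=0$, we have $\bar P_1\preceq Q^{xx}\preceq\bar P_0$. Monotonicity of $\mathcal R$, and (4) with $a=1$, give
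$$P_L\preceq\bar P_L,\qquad\bar P_{L+1}\preceq\bar P_L,\qquad\|P_L\|,\|\bar P_L\|\le q+q^2/\eta\tag{5}$$
throughout the horizon.

**Lemma 2 (Doubling).** *For regular $Q$ and $L+\Delta\le H$, the quantities $P_L$, $\bar P_L$ and $\log\det T_\Delta(P_L)$ can be computed to accuracy $2^{-p}$ in time $\operatorname{poly}(d,\tau,p)$. There is also a polynomial-time test, for weights with $\|Q\|\le q$, that accepts whenever $\mathbf T(Q)\succeq\eta I$ and accepts only if $\mathbf T(Q)\succeq\frac\eta2I$.*

*Proof.* See Appendix B. ∎

Put $\sigma_j=\log\det S(P_j)$ and $\bar\sigma_j=\log\det S(\bar P_j)$. By (5), $\bar\sigma_j$ is nonincreasing and $\sigma_j\le\bar\sigma_j$. The *defect* of the block $[L,L+\Delta)$ is
$$\omega(L,\Delta)=\sum_{j=L}^{L+\Delta-1}(\bar\sigma_L-\sigma_j)=\Delta\bar\sigma_L-\log\det T_\Delta(P_L).\tag{6}$$
Its summands are nonnegative, and Lemma 2 computes it in polynomial time. The next lemma uses the monotonicity of successive determinant ratios, an idea familiar from Szegő's theory of Toeplitz forms [11].

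**Lemma 3 (Few blocks).** *Let $Q$ be regular and let $\theta\le1/2$ be a power of two. In time $\operatorname{poly}(d,\tau,1/\theta)$ one can partition $\{0,\dots,H-1\}$ into $O(n\tau^2/\theta)$ blocks, each of which is a singleton or has defect at most $\theta$.*

*Proof.* A change of terminal weight is a perturbation of rank at most $n$. By (4) and (5), there is $\Gamma=O(n\tau)$, with $\Gamma\ge1$, such that
$$\sum_{j<H}(\bar\sigma_j-\sigma_j)=\log\det T_H(qI)-\log\det T_H(0)\le\Gamma,\tag{7}$$
and, for $1\le a\le H$,
$$a(\bar\sigma_{a-1}-\bar\sigma_{H-a})\le\sum_{j<a}\bar\sigma_j-\sum_{j=H-a}^{H-1}\bar\sigma_j=\log\det T_a(qI)-\log\det T_a(\bar P_{H-a})\le\Gamma .$$
For a block $[L,L+\Delta)$, take $a=\min\{L+1,H-L-\Delta+1\}$. The block lies in $[a-1,H-a]$, so
$$\omega(L,\Delta)\le\frac{\Delta\Gamma}{a}+\sum_{j=L}^{L+\Delta-1}(\bar\sigma_j-\sigma_j).\tag{8}$$

Consider dyadic intervals intersected with $[0,H)$. Starting from the whole horizon, split a nonsingleton block if its defect, computed to accuracy $\theta/4$, exceeds $3\theta/4$. Every block that is split has defect at least $\theta/2$, so one of the two terms in (8) is at least $\theta/4$.

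At a given level, the first term is this large for only $O(\Gamma/\theta)$ blocks, which lie near the two ends of the horizon. By (7), the second is this large for at most $4\Gamma/\theta$ blocks. There are at most $\tau+1$ levels. ∎

**Lemma 4 (Summing one block).** *Let $Q$ be regular, $\omega(L,\Delta)\le\theta\le1/2$ and $k\ge1$. Then $\sum_{j=L}^{L+\Delta-1}\operatorname{Tr}(P_j\Sigma_w)$ can be computed with error $2^{O(\tau)}\theta^k$ in time polynomial in $d$, $\tau$, $\log(1/\theta)$ and $\binom{n+2k}{n}$.*

*Proof.* See Appendix C. ∎

**Lemma 5 (LQ cost).** *For regular $Q$ and any fixed $C$, the value $v(Q)$ can be computed to accuracy $2^{-C\tau}$ in time (3).*

*Proof.* Apply Lemma 3 with $\theta=2^{-\lceil C'\tau/k\rceil}$, for a sufficiently large constant $C'$. Treat singletons by Lemma 2 and the other blocks by Lemma 4. The total error is at most $2^{-C\tau}$, and the time is
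$$2^{O(\tau/k)}\binom{n+2k}{n}^{O(1)}\operatorname{poly}(d,\tau).$$
The binomial coefficient is at most $\min\{d^{2k},(2k+1)^n\}$. The choices $k=\lceil\sqrt{\tau/\log d}\,\rceil$ and $k=\tau$ give the two bounds. ∎

**Remark 1 (The policy).** In normal form, the covariance found in Appendix D comes from one Riccati feedback with independent additive noise. It is specified by a stage weight and a scalar noise level. Appendix A converts it into a policy for the original system.

## IV. The LQ cost encodes subset sums

The square root in (3) comes from balancing the number of blocks against the order of the expansion. The next theorem shows that, under ETH, no other method improves on it.

**Theorem 2 (Lower bound).** *Assume ETH. Consider approximating $f^\star$ within a factor of two, on instances satisfying Assumption 1 with $\|A\|<1$, $m=2$ and $\Sigma_w=I$. There is $c>0$ such that:*

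*(i) for every sufficiently large constant $\gamma$, no algorithm does so in time $O(d^{c\sqrt\gamma})$ on all such instances with $\tau\le\gamma\log d$;*

*(ii) no algorithm does so in time $\operatorname{poly}(d,\tau)H^c$, or in time $\operatorname{poly}(d,\tau)2^{cd}$, on all such instances.*

We reduce from the following *tuple problem*. The input consists of an even integer $\ell=2k\ge4$, a positive integer $U$, integers $a_1,\dots,a_N\in[0,U]$, and an integer target $a_0\in[0,\ell U]$. The question is whether $a_{j_1}+\dots+a_{j_\ell}=a_0$ for some indices in $\{1,\dots,N\}$, with repetition allowed.

We detect solutions by averaging over roots of unity, a classical device in hardness proofs [12]. Here the sum over disturbance times in (2) performs the averaging. Set
$$J=16kU,\qquad H=\ell J+a_0,\qquad\zeta_j=\exp\big(2\pi\mathrm i(J+a_j)/H\big).$$
Let $R_j$ be the planar rotation by $\arg\zeta_j$, and take $n=2N+1$, $\Sigma_w=I$ and
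$$A=\operatorname{diag}(1,R_1,\dots,R_N),\qquad B=(0,1,0,\dots,1,0)^\top .\tag{9}$$
Let $Q_0=\operatorname{diag}(0_{n\times n},1)$ be the weight that measures input energy. With $y=(1,1,\mathrm i,\dots,1,\mathrm i)^\top$, define the complex symmetric matrix
$$Z=[A\ B]^\top yy^\top[A\ B]-\operatorname{diag}(yy^\top,0).$$
Transposes involve no conjugation. The right side of (2) is rational in $Q$, so it extends $v$ holomorphically to a complex neighborhood of $Q_0$.

**Lemma 6 (A Taylor coefficient).** *Let $\rho_{ij}=(\zeta_i\zeta_j-1)^{-1}$ and $\rho=\sum_{i,j}\rho_{ij}$. The coefficient of $s^{k+1}$ in $v(Q_0+sZ)$ equals*
$$(-1)^kH\big((-\rho)^k+\Xi\big),$$
*where $\Xi=0$ if the tuple problem has no solution, and $|\Xi|\ge2^{-k-1}$ otherwise.*

*Proof.* We first estimate $\rho_{ij}$. Let $\xi=e^{2\pi\mathrm i/k}-1$, so that $4/k\le|\xi|\le2$. We have
$$\Big|\frac{2J+a_i+a_j}{H}-\frac1k\Big|=\frac{|k(a_i+a_j)-a_0|}{kH}\le\frac1{16k^2}.$$
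Thus $|\zeta_i\zeta_j-1-\xi|\le|\xi|/(10k)$. In particular $\rho_{ij}$ is well defined, and
$$|\xi\rho_{ij}-1|\le\frac1{9k}.\tag{10}$$

For the weight $Q_0+sZ$, the cost telescopes:
$$J_L(x,u;0)=u^\top u+s(y^\top x_L)^2-s(y^\top x)^2.$$
Since $y^\top A^tB=\sum_j\zeta_j^t$, eliminating $u$ gives
$$x^\top P_Lx=\frac{s(y^\top A^Lx)^2}{1+sg_L}-s(y^\top x)^2,\qquad g_L=\sum_{t<L}\Big(\sum_j\zeta_j^t\Big)^2=\sum_{i,j}\rho_{ij}(\zeta_i\zeta_j)^L-\rho .$$
As $A$ is orthogonal and $y^\top y=1$, we get $\operatorname{Tr}P_L=s/(1+sg_L)-s$. The coefficient in question is therefore $(-1)^k\sum_{L<H}g_L^k$.

Expand $g_L^k$. A term containing $(\zeta_{j_1}\cdots\zeta_{j_{2r}})^L$ sums to zero over $L$ unless $H$ divides $2rJ+\sum_ia_{j_i}$. For $0<r<k$, this integer lies strictly between $0$ and $H$. For $r=k$, it lies strictly between $0$ and $2H$, and it equals $H$ exactly for solutions of the tuple problem. This proves the formula, with
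$$\Xi=\sum_{\text{solutions}}\rho_{j_1j_2}\rho_{j_3j_4}\cdots\rho_{j_{\ell-1}j_\ell}.$$
By (10), each summand multiplied by $\xi^k$ is within $e^{1/9}-1<1/2$ of $1$. If a solution exists, then $\operatorname{Re}(\xi^k\Xi)\ge1/2$. ∎

The complex direction $Z$ is only an analytical tool. The coefficient can be recovered from real positive definite weights, and their LQ costs can be recovered from coarse solutions of (1). To match Theorem 1, this must use only $O(\ell\log(NH))$ bits of precision.

**Lemma 7 (Reduction).** *Let $\tau_0=\ell\log(\ell NU)$. The tuple problem can be decided in time $\operatorname{poly}(N,\tau_0)$, given either of the following oracles:*

*(i) values $v(Q)$ to accuracy $2^{-O(\tau_0)}$, for real weights $Q\succeq2^{-O(\tau_0)}I$ and a rounding of system (9) with $\|A\|<1$;*

*(ii) factor-two approximations of $f^\star$, on instances of scale $O(\tau_0)$ with $d=2N+3$, $m=2$, $\|A\|<1$ and $\Sigma_w=I$.*

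*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* We use the grouping argument behind lower bounds for $k$-SUM [13]. Take an instance of (SS), padded with zero items so that $\ell$ divides $\nu$. Divide the items into groups $g=0,\dots,\ell-1$ of equal size, and list all subset sums of each group. To the entries of list $0$, add $4^\nu$ minus the target. With $V=\ell4^{\nu+1}$, add $V2^g$ to the entries of list $g$. The concatenated lists form a tuple problem with
$$N=\ell2^{\nu/\ell},\qquad a_0=4^\nu+V(2^\ell-1),\qquad U=V2^\ell.\tag{11}$$

The remainders modulo $V$ of any $\ell$ entries sum to less than $V$. Moreover, $\ell$ powers of two can sum to $2^\ell-1$ only if they are distinct. A solution therefore takes one entry from each list, and exists exactly when the Subset Sum instance is solvable. The instances in Lemma 7*(ii)* have $H=2^{O(\nu)}$ and scale
$$\tau\le C_1\ell\nu\le C_1\ell^2\log d$$
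for an absolute constant $C_1$.

For *(i)*, let $\ell$ be the largest even integer with $C_1\ell^2\le\gamma$. Then $\sqrt\gamma\le2\sqrt{C_1}\,\ell$ and $d=O(2^{\nu/\ell})$. An algorithm with running time $O(d^{c\sqrt\gamma})$ would decide Subset Sum in time $O\big(2^{(2c\sqrt{C_1}+O(1/\ell))\nu}\big)$. This contradicts (SS) for small $c$ and large $\gamma$.

For *(ii)*, take $\nu$ even and $\ell=\nu$. Then $d=4\nu+3$, $H=2^{O(\nu)}$ and $\tau=O(\nu^2)$. Either running time contradicts (SS) for small $c$. ∎

**Remark 2 (Role of conditioning).** The reduction brings $\beta$ within $2^{-\Theta(\tau)}$ of $b_0$, which is why a factor-two approximation suffices. Theorem 2 concerns the joint dependence on horizon and conditioning. It makes no claim about coarse approximation of well-conditioned instances.

## V. Extension to semidefinite descriptions

A *lift of size $r$* of a convex set represents it as an affine image of $\{y:A_0+\sum_iy_iA_i\succeq0\}$, where the $A_i$ are real symmetric $r\times r$ matrices. The per-step covariance constraints in [1, Appendix A] give a lift of $\mathcal C$ of size $Hd$.

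Let $\mathcal C_{n,H}$ denote the achievable set of
$$x_{t+1}=u_t+w_t,\qquad x_t,u_t\in\mathbb R^n,\qquad\Sigma_w=I.$$

**Theorem 3 (Size of lifts).** *Assume nonuniform ETH. There are $c>0$ and infinitely many pairs $(n,H)$, with $n\le5\log H$, for which every lift of $\mathcal C_{n,H}$ has size at least $H^c$.*

*Proof.* See Appendix F. ∎

The lift may have arbitrary real coefficients and need not be efficiently constructible. The theorem thus gives a precise, conditional form to the assertion in [1] that the feasible set has no tractable description.

## VI. Conclusion

The pass over the horizon in [1] can be avoided. At scale $\tau=\gamma\log d$, the optimal covariance is computable in time $d^{O(\sqrt\gamma)}$, and under ETH the order $\sqrt\gamma$ is optimal. Under nonuniform ETH, exact semidefinite descriptions must in general retain a power of the horizon.

These results concern known dynamics and the single-horizon objective (1). The algorithm has not been implemented. The constant in the exponent remains open, as does the gap between $2^{\Omega(d)}$ and $\tau^{O(d)}$ when $\tau\gg d^2$.

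## APPENDIX

We repeatedly use the following rounding principle. Suppose a computation has $M$ arithmetic operations, all intermediate values have magnitude at most $2^b$, and all divisors have magnitude at least $2^{-b}$. Each operation amplifies small errors by at most $2^{O(b)}$. Fixed-point arithmetic with $O(Mb+p)$ bits therefore gives accuracy $2^{-p}$.

### A. Proof of Lemma 1

The diameter of $\mathcal D$, and the Lipschitz constant of $f$ on the positive semidefinite cone, are $2^{O(\tau)}$. By mixing an optimal policy with the minimum-energy policy, we see that lowering $\beta$ by $\varepsilon'\le2^{-\tau-1}$ raises the optimum by at most $2^{O(\tau)}\varepsilon'$. Fix a power of two $\varepsilon'=2^{-O(\tau)}$ for which this increase is at most $\varepsilon$.

For a small power of two $\delta$, add an input $e_t\in\mathbb R^n$:
$$x'_{t+1}=Ax'_t+Bu'_t+\delta e_t+w_t .$$
Use the budget $\beta-\varepsilon'$ and the matrices $\operatorname{diag}(W^{(1)},\delta I)$, $\operatorname{diag}(W^{(2)},I)$ and $\operatorname{diag}(\Sigma_0,I)$. Taking $e=0$ shows that the new optimum is at most $f^\star+\varepsilon+n\delta$, and that the budget has slack at least $2^{-\tau-1}$.

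Conversely, let $\pi'$ be feasible for the new instance. Let $K_t$ be the minimum-energy gains of the original system, and define
$$r_0=0,\qquad r_{t+1}=(A-BK_t)r_t+\delta e_t,\qquad x_t=x_t'-r_t,\qquad u_t=u_t'+K_tr_t .$$
Then $(x,u)$ obeys the original dynamics. It is generated by a causal policy $\pi$ that simulates $\pi'$ on $x'=x+r$.

By (2), every minimum-energy cost-to-go matrix at a time $t\ge1$ has norm at most $b_0/\lambda_{\min}(\Sigma_w)\le2^{2\tau}$. The state–input response to a unit impulse in $r$ therefore has squared Euclidean norm at most $2^{3\tau}$. Since $\mathbb E\sum_t|e_t|^2\le\beta$, superposition gives
$$\Big(\mathbb E\sum_t|z_t-(x'_t,u'_t)|^2\Big)^{1/2}\le\delta\,2^{3\tau/2}\sqrt{H\beta}.$$
So $\Sigma^\pi$ is within $2^{O(\tau)}\delta$ of the leading $d\times d$ block of $\Sigma^{\pi'}$. The value of $f$ at that block is at most the new objective, because the leading block of a positive definite inverse dominates the inverse of the leading block. A sufficiently small $\delta=2^{-O(\tau)}$ now makes $\pi$ feasible and gives both stated inequalities.

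Finally, replace the input $e$ by $Ax'+Bu'+\delta e$. This puts the dynamics in normal form. It multiplies the regressor by a matrix $M$ such that $M$ and $M^{-1}$ are dyadic with entries of $O(\tau)$ bits. Transform the objective weight and the prior by $W\mapsto MWM^\top$, and the energy weight by $W\mapsto M^{-\top}WM^{-1}$. The objective and energy are unchanged, and the scale is $O(\tau)$. The map $\Lambda$ undoes this congruence and takes the leading block. ∎

### B. Proof of Lemma 2

Let $V_L(x,x')$ be the minimum of $J_L(x,u;0)$ subject to $x_L=x'$. In normal form, this constraint simply fixes $n$ coordinates of $u$. We have
$$V_{a+b}(x,x'')=\min_{x'}\{V_a(x,x')+V_b(x',x'')\},\qquad x^\top\mathcal R^L(P)x=\min_{x'}\{V_L(x,x')+x'^\top Px'\}.$$
Thus $O(\tau)$ compositions of quadratic forms give $\mathcal R^L(P)$. They also carry out a symmetric elimination of $T_L(P)$. Summing the logarithms of its pivots, with their multiplicities, gives $\log\det T_L(P)$.

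In the cases required, (4) shows that all pivots are at least $\eta$. All intermediate forms are Schur complements of norm $2^{O(\tau)}$, so the rounding principle applies.

For the test, perform this elimination with $L=H$, $P=0$ and the weight $Q-\frac\eta2\operatorname{diag}(0,I_m)$, whose Hessian is $\mathbf T(Q)-\frac\eta2I$. Reject if a computed pivot is below $\eta/4$, or if a computed number exceeds twice the bound valid for margin $\eta/2$. If $\mathbf T(Q)\succeq\eta I$, there is no rejection. If there is no rejection, the same error propagation, applied along the computed values, shows that all exact pivots are positive. ∎

### C. Proof of Lemma 4

*Freezing the gain.* Put
$$\bar S=S(\bar P_L),\quad\bar K=\bar S^{-1}Q^{ux},\quad F=-B\bar K,\quad G=B\bar S^{-1}B^\top,\quad E=\bar P_L-\bar P_{L+1},\quad Y_t=\bar P_L-P_{L+t}.$$
By (5), $E\succeq0$ and $Y_0\succeq0$. In the variables $\xi_i=\bar S^{1/2}(u_i+\bar Kx_i)$, the dynamics become $x_{i+1}=Fx_i+B\bar S^{-1/2}\xi_i$. Completing the square at each step gives
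$$J_t(x,u;P_L)=x^\top\bar P_Lx+|\xi|^2-\Big(\sum_{i<t}x_i^\top Ex_i+x_t^\top Y_0x_t\Big).\tag{12}$$
Write the expression in parentheses as $|\Phi_tx+\Psi_t\xi|^2$.

Let $t\le\Delta$. By (4), $I-\Psi_t^\top\Psi_t\succ0$. For $x=0$, the map $u\mapsto\xi$ is block triangular with diagonal blocks $\bar S^{1/2}$. Hence (6) gives
$$1-\|\Psi_t\|^2\ge\det(I-\Psi_t^\top\Psi_t)=e^{-\omega(L,t)}\ge1-\theta .$$
Minimizing (12) over $\xi$ yields $Y_t=\Phi_t^\top(I-\Psi_t\Psi_t^\top)^{-1}\Phi_t$. With $Y_t^{(j)}=\Phi_t^\top(\Psi_t\Psi_t^\top)^j\Phi_t$, it follows that
$$0\preceq Y_t-\sum_{j<k}Y_t^{(j)}\preceq\theta^kY_t .$$
In view of (5), it suffices to compute $s_\Delta$, where
$$s_t=\sum_{i<t}\sum_{j<k}\operatorname{Tr}(Y_i^{(j)}\Sigma_w).$$

*A linear recurrence.* The matrices $Y_t^{(j)}$ are defined for all $t\ge0$. For small $\alpha>0$, the series $Y_t(\alpha)=\sum_j\alpha^jY_t^{(j)}$ represents the form $\max_\xi\{|\Phi_tx+\sqrt\alpha\,\Psi_t\xi|^2-|\xi|^2\}$. Dynamic programming gives the power series identity
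$$Y_0(\alpha)=Y_0,\qquad Y_{t+1}(\alpha)=E+F^\top Y_t(\alpha)\big(I-\alpha GY_t(\alpha)\big)^{-1}F.\tag{13}$$
Thus $Y_{t+1}^{(j)}-F^\top Y_t^{(j)}F$ equals $E$ for $j=0$. For $j\ge1$, it is a sum of terms
$$F^\top Y_t^{(j_1)}G\cdots GY_t^{(j_r)}F,\qquad r\ge2,\qquad\sum_i(j_i+1)=j+1.$$

Suppose first that $F$ is invertible and diagonalizable. We claim that each entry of $Y_t^{(j)}$ is a linear combination of sequences $t^a\lambda^t$, where $a\le2j+1$ and $\lambda$ is a product of at most $2(j+1)$ eigenvalues of $F$. By induction on $j$, the forcing terms have such bases $\lambda$, and polynomial degree at most $2(j+1)-r\le2j$. For $j=0$ the forcing is constant. Solving the linear recursion raises the degree by at most one, and adds only products of two eigenvalues as bases. This proves the claim.

Let $\chi$ be the characteristic polynomial of the substitution $p(x)\mapsto p(Fx)$ on polynomials in $n$ variables of degree at most $2k$. It has degree $D=\binom{n+2k}{n}$. Its roots are the products of at most $2k$ eigenvalues of $F$, including the empty product $1$. By the claim, $(s_t)_{t\ge0}$ satisfies the linear recurrence with characteristic polynomial $\chi^{2k+1}$. For fixed $E,G,Y_0$, each equation of this recurrence is a polynomial identity in $F$. By density, it holds for every $F$.

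*Computation.* Let $D'=(2k+1)D$. Obtain the first $D'$ terms from (13) modulo $\alpha^k$, and obtain $\chi$ from Newton's identities. Then compute $s_\Delta$ by repeatedly squaring the companion matrix $C$ of $\chi^{2k+1}$. This takes $\operatorname{poly}(d,\tau,D)$ operations. Since $\|\Phi_t\|,\|\Psi_t\|\le2^{O(\tau(t+1))}$, all numbers arising before the squaring stage have magnitude $2^{\operatorname{poly}(d,\tau,D)}$.

It remains to bound the powers of $C$. Take $\xi=0$ and $t=\Delta$ in (12). By (4),
$$\eta|u|^2-2q|x||u|-q|x|^2\le J_\Delta(x,u;P_L)\le x^\top\bar P_Lx .$$
Hence $|F^\Delta x|\le|u|\le2^{O(\tau)}|x|$. The spectral radius $\varrho\ge1$ of $C$ therefore satisfies $\varrho^\Delta\le2^{O(k\tau)}$. Schur triangularization gives
$$\|C^t\|\le D'\big(t(1+\|C\|_F)\big)^{D'}\varrho^t\le2^{\operatorname{poly}(d,\tau,D)}\qquad(1\le t\le\Delta).$$
The rounding principle completes the proof. ∎

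### D. Proof of Theorem 1

By Lemma 1 and strong convexity, it suffices to work in normal form and approximate an $\varepsilon$-optimal point of $\mathcal D$, for a prescribed $\varepsilon=2^{-O(\tau)}\le1$. We reuse $\tau$ for the scale of the new instance.

*A smoothed LQ value.* Put $\mu=\varepsilon/(2mH)$. On the cone $\{Q:\mathbf T(Q)\succ0\}$, define the smooth concave function
$$\psi(Q)=v(Q)+\mu\log\det\mathbf T(Q).$$
As in maximum-entropy control, let $\pi_Q$ apply the optimal feedback for $Q$, and add independent centered noise of covariance $\mu S(P_{H-1-t})^{-1}$ at time $t$.

The response to the disturbances has covariance $\nabla v(Q)$, since it attains the minimum in (2). Completing squares shows that the stacked input response to the added noise has covariance $\mu\mathbf T(Q)^{-1}$. The two responses are independent, so
$$\nabla\psi(Q)=\Sigma^{\pi_Q}\in\mathcal C,\qquad\langle Q,\nabla\psi(Q)\rangle=v(Q)+\varepsilon/2.\tag{14}$$

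In normal form, $P_L=Q^{xx}-Q^{xu}[T_L(0)^{-1}]_{00}Q^{ux}$ for $L\ge1$. The matrix $T_L(0)$ is linear in $Q$ and has norm at most $2\|Q\|$. Hence the first three derivatives of $\psi$ are bounded by $2^{O(\tau)}$ at regular weights. Lemmas 2 and 5 and finite differences then give $\nabla\psi(Q)$, to any accuracy $2^{-O(\tau)}$, in time (3).

*The multiplier.* For symmetric $X$, let
$$M=-XW^{(1)}X,\qquad Q_\lambda=M+\lambda W^{(2)},\qquad b(\lambda)=\langle W^{(2)},\nabla\psi(Q_\lambda)\rangle .$$
Quantitative bounds below refer to the ball $\|X\|_F\le2^{2\tau+1}$.

The condition $\mathbf T(Q_\lambda)\succ0$ defines an open half-line of positive multipliers. Since $\mathbf T(W^{(2)})\succeq2^{-\tau}I$, on this half-line we have
$$b(\lambda)\ge\frac{\mu2^{-\tau}}{\lambda_{\min}(\mathbf T(Q_\lambda))},\qquad b'(\lambda)\le-\frac{\mu2^{-2\tau}}{\|\mathbf T(Q_\lambda)\|^2}.\tag{15}$$
The bracketing argument of [1, Lemma 3], applied to (14), gives
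$$(\lambda-2^\tau\|M\|)\,b(\lambda)\le\langle Q_\lambda,\nabla\psi(Q_\lambda)\rangle\le\lambda b_0+1 .$$
Thus $b(\lambda)=\beta$ has a unique solution $\lambda(X)\le2^{O(\tau)}$. At this solution, (15) gives $\mathbf T(Q_\lambda)\succeq2\eta I$ for some $\eta=2^{-O(\tau)}$ independent of $X$.

Bisection finds $\lambda(X)$ to accuracy $2^{-O(\tau)}$ in $O(\tau)$ steps. A multiplier rejected by the test in Lemma 2 is too small. For an accepted multiplier we evaluate $b$. This either determines the side of $\lambda(X)$ or, by (15), certifies closeness to it.

We can therefore approximate $\Sigma(X):=\nabla\psi(Q_{\lambda(X)})\in\mathcal D$. By (14), every $\Sigma\in\mathcal D$ satisfies
$$\langle M,\Sigma\rangle\ge v(Q_{\lambda(X)})-\lambda(X)\beta=\langle M,\Sigma(X)\rangle-\varepsilon/2 .\tag{16}$$

*The outer iteration.* Let
$$\varphi(X,\Sigma)=2\operatorname{Tr}(W^{(1)}X)-\langle XW^{(1)}X,\Sigma_0+\Sigma\rangle .$$
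For $\Sigma\succeq0$, this function is $2^{-2\tau}$-strongly concave in $X$. Its maximum is $f(\Sigma)$, attained at $X=(\Sigma_0+\Sigma)^{-1}$. Define
$$g(X)=\varphi(X,0)+\max_\lambda\big\{\psi(\lambda W^{(2)}-XW^{(1)}X)-\lambda\beta\big\}.$$
The argument of $\psi$ is matrix concave in $(X,\lambda)$. The function $\psi$ is concave, and it is nondecreasing by (14). Hence $g$ is $2^{-2\tau}$-strongly concave.

Its gradient is $\nabla g(X)=\nabla_X\varphi(X,\Sigma(X))$. By (15) and the implicit function theorem, this gradient is $2^{O(\tau)}$-Lipschitz on the ball. The maximizer satisfies $X^\star=(\Sigma_0+\Sigma(X^\star))^{-1}$, so $\|X^\star\|_F\le2^{2\tau}$.

Apply the central-cut ellipsoid method. Given cuts that preserve a fixed set, it encloses that set in an ellipsoid of any prescribed volume $2^{-\operatorname{poly}(d,\tau)}$, using polynomially many steps and bits [14, Section 3.2]. At a center outside the ball, cut with the radial direction. At any other center $X$, compute $\nabla g(X)$ approximately. Stop if the result certifies $\|\nabla g(X)\|_F^2\le2^{-2\tau}\varepsilon$, and otherwise cut with it.

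If we do not stop, the Lipschitz bound gives $\|X-X^\star\|_F\ge2^{-O(\tau)}$. Strong concavity then gives $\langle\nabla g(X),X^\star-X\rangle\ge2^{-O(\tau)}$. With sufficiently small gradient error $2^{-O(\tau)}$, every cut therefore preserves a ball of radius $2^{-O(\tau)}$ about $X^\star$. The method must stop after polynomially many steps.

At the final $X$, strong concavity and (16) yield
$$f(\Sigma(X))\le\varphi(X,\Sigma(X))+\varepsilon/2\le\varphi(X,\Sigma^\star)+\varepsilon\le f^\star+\varepsilon .$$
We have used $\operatorname{poly}(d,\tau)$ evaluations, each taking time (3). ∎

### E. Proof of Lemma 7

*Analytic bounds.* Let $p=2N+2$ and $r=1/(2p^2H^2)$. Consider any system with $n$ states, $\Sigma_w=I$, $\|A\|\le1$ and $\|B\|\le p-1$, and let $Q_0=\operatorname{diag}(0,I)$. Stack a noise-free trajectory of length $L\le H$ as $\Phi x+\Psi u$. Then $\|\Phi\|^2\le H$ and $\|\Psi\|\le pH$. For $Q=Q_0+Z'$ and $\mathbf Z=I\otimes Z'$,
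$$P_L=\Phi^\top\mathbf Z\Phi-\Phi^\top\mathbf Z\Psi(I+\Psi^\top\mathbf Z\Psi)^{-1}\Psi^\top\mathbf Z\Phi .\tag{17}$$
For complex symmetric $Z'$ with $\|Z'\|\le r$, the inverse has norm at most $2$, so $\|P_L\|\le2Hr$. Consequently $v$ is holomorphic on this ball and $|v|\le1$. Formula (17) also shows that $v$ is $\operatorname{poly}(p,H)$-Lipschitz in $(A,B,Z')$ on this range.

*(i)* Put $\kappa=k+1$ and write $Z=Z_1+\mathrm iZ_2$ with $Z_1,Z_2$ real. Both parts have norm at most $\|Z\|\le(2N+1)(N+2)\le p^2$. Let $R=11\kappa p^2/r$, and let $h$ be the largest power of two not exceeding $2^{-30}R^{-2}$. Query the weights
$$Q(\alpha)=Q_0+h(\alpha_0p^2I+\alpha_1Z_1+\alpha_2Z_2),\qquad\alpha_0\in\{4\kappa+1,\dots,6\kappa+1\},\quad\alpha_1,\alpha_2\in\{0,\dots,2\kappa\}.$$
They satisfy $Q(\alpha)\succeq hI$ and $\|Q(\alpha)-Q_0\|\le Rhr$. By Cauchy's estimates, the Taylor polynomial of $v(Q(\alpha))$ at $\alpha=0$, of total degree $2\kappa$, has error at most $2(Rh)^{2\kappa+1}$ on this grid.

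Tensor-product Lagrange interpolation on the grid reproduces every polynomial of total degree at most $2\kappa$. In each variable, the absolute values of the coefficients of all Lagrange basis polynomials sum to at most
$$\sum_{i=0}^{2\kappa}\frac{(7\kappa)^{2\kappa}}{i!\,(2\kappa-i)!}\le(7e)^{2\kappa}\le2^{9\kappa}.$$
The coefficient in Lemma 6 is $h^{-\kappa}$ times the homogeneous part of degree $\kappa$ of the Taylor polynomial, evaluated at $(0,1,\mathrm i)$. Values of accuracy $\varepsilon=(2^{-30}h)^\kappa$ therefore determine it with error at most
$$2^{27\kappa}h^{-\kappa}\big(\varepsilon+2(Rh)^{2\kappa+1}\big)\le2^{-3\kappa}+(2^{27}R^2h)^{\kappa+1}\le2^{-k-3}.$$
The term $(-\rho)^k$ can be computed directly to the same accuracy, so Lemma 6 decides the tuple problem. Note that $\log(1/\varepsilon)=O(\tau_0)$.

Finally, shrink $A$ slightly, and round it and the weights to dyadic entries of $O(\tau_0)$ bits. By the Lipschitz bound, we can arrange that $\|A\|<1$, $Q\succeq\frac h2I$ and $\|Q-Q_0\|\le r$, while each value changes by at most $\varepsilon/2$. It then suffices to obtain each rounded value to accuracy $\varepsilon/2$.

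*(ii)* Fix one of these rounded weights $Q$. Append a second input that does not affect the state. With $\delta=2^{-11}\varepsilon$, take
$$W^{(2)}=\operatorname{diag}(Q,1),\qquad W^{(1)}=\operatorname{diag}(\delta^2I_p,1),\qquad\Sigma_0=\delta I .$$
Then $b_0=v(Q)\in[0,1]$. Let $s=\beta-b_0$, and suppose $\delta\le s\le2$.

The second input has energy at most $s$, so $f^\star\ge1/(\delta+s)\ge1/(2s)$. The minimum-energy policy, with independent noise of energy $s$ on the second input, shows that $f^\star\le p\delta+1/s\le2/s$. A factor-two estimate $\hat f$ thus satisfies
$$s/4\le1/\hat f\le4s .$$

Start with $\beta=2$. If $1/\hat f\le\varepsilon/8$, stop, since $\beta$ is then within $\varepsilon/2$ of $v(Q)$. Otherwise $s>\varepsilon/32=64\delta$. Decrease $\beta$ by the amount $1/(8\hat f)$, rounded down to a multiple of $\delta$. The new slack lies in $[s/2,63s/64]$. The procedure stops after $O(\tau_0)$ calls, all on instances satisfying Assumption 1 with scale $O(\tau_0)$. ∎

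### F. Proof of Theorem 3

*Rounding a lift.* We use rescaling followed by rounding, in the spirit of [15]. Let $\mathcal K$ be a compact convex set with more than one point, contained in a ball of radius $R$ about the origin. Take a lift of smallest size $r$.

This lift has a strictly feasible point. Otherwise all its feasible matrices would share a kernel vector, which could be removed after restricting $y$ to the affine hull of the feasible set.

Suppose that $Z=\sum_iy_iA_i\succeq0$ for some direction $y$. Boundedness of $\mathcal K$ forces the projection to be constant along $y$. If $Z\ne0$, compress the matrix inequality to $\ker Z$. Every strictly feasible point of the compressed inequality becomes feasible for the original one after adding a large multiple of $y$. Such points are dense in the compressed feasible set, and $\mathcal K$ is closed. We would obtain a smaller lift of $\mathcal K$, a contradiction. Directions with $Z=0$ can be discarded, so we may assume that the feasible set is bounded.

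Translate the maximizer of the determinant to the origin, and apply a congruence so that $A_0=I$. Optimality gives $\operatorname{Tr}A_i=0$. Choose coordinates in which the $A_i$ are Frobenius-orthonormal. There are at most $r^2$ of them. The feasible set now contains the unit ball and lies in the ball of radius $r$, and the projection has coefficients of magnitude at most $2R$.

The gauge $\lambda_{\max}(-\sum_iy_iA_i)$ of the feasible set is at least $|y|/r$. Rounding all entries to accuracy $\delta$ changes it by a relative amount of at most $r^3\delta$. Hence there is a string, of length polynomial in $r$, the ambient dimension and $\log(R/\varepsilon)$, from which the ellipsoid method [14] computes the minimum over $\mathcal K$ of any linear function of norm at most one, to accuracy $\varepsilon$ and in polynomial time.

*One set for all instances of a given size.* Take $\nu$ even and $\ell=\nu$ in (11). Then $n=4\nu+1$ and $H$ depend only on $\nu$, and $2^\nu\le H\le2^{O(\nu)}$. In particular, $n\le5\log H$. By Lemma 7*(i)*, Subset Sum reduces to polynomially many values $v(Q)$, each to accuracy $2^{-O(\nu^2)}$.

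For each such value, add an input $e$ that enters the dynamics as $\delta e$ and costs $|e|^2$. By the Lipschitz bound following (17), a suitable $\delta=2^{-O(\nu^2)}$ changes the value by less than half the permitted error. Replace the input $e$ by $u'=Ax+Bu+\delta e$. The old input $u$ then has no effect on the dynamics and can be minimized out at each stage. The new value is $\min_{\Sigma\in\mathcal C_{n,H}}\langle Q',\Sigma\rangle$, where $Q'$ is the matrix of the form
$$(x,u')\mapsto\min_u\big\{z^\top Qz+\delta^{-2}|u'-Ax-Bu|^2\big\}.$$
The eigenvalues of $Q'$ lie between $2^{-O(\nu^2)}$ and $2^{O(\nu^2)}$, and the value is at most $1$. For an absolute constant $C_2$, the minimum is therefore attained in the compact set
$$\mathcal K_\nu=\{\Sigma\in\mathcal C_{n,H}:\operatorname{Tr}\Sigma\le2^{C_2\nu^2}\},$$
which depends only on $\nu$.

Suppose that $\mathcal C_{n,H}$ had a lift of size below $H^c$ for all sufficiently large even $\nu$. Then $\mathcal K_\nu$ would have a lift of size at most $H^c+1$. Hardwiring its rounded description would give circuits of size $2^{O(c\nu)}\operatorname{poly}(\nu)$ for Subset Sum. For small $c$, this contradicts the nonuniform form of (SS). ∎
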